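\documentclass[]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Def}{Definition}[section]
\newtheorem{ASSUM}{Assumption}[section]
\newtheorem{Lma}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\dv}{\,d{\rm vol}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title[Isometric Hessian eigenmaps]
{Isometric Hessian eigenmaps are finite dimensional: a variational Nash embedding theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

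\begin{abstract}
Hessian eigenmaps recover the isometric coordinates of a flat manifold from the kernel of the Hessian energy. On a curved manifold this kernel no longer provides coordinates. We instead minimize the Hessian energy, plus an arbitrarily small higher order term, among all isometric maps from a compact manifold into infinite dimensional Hilbert space. This problem is convex. We prove that every minimizer lies in a finite dimensional subspace and that its coordinates are ground states of an elliptic operator. Under bounded geometry, the dimension is at most a constant times the volume. After two convex lower order terms are added, the minimizer is unique up to rigid motions and is an embedding, smooth in the interior. Thus a variational principle selects a Nash embedding of every closed Riemannian manifold, together with its dimension. A semidefinite program built from random samples converges to the minimizers and has bounded rank. For the Hessian energy alone, we give an intrinsic formula for the minimum and show that finite dimensionality can fail.
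\end{abstract}

\maketitle

\section{Introduction}

A basic goal of manifold learning is to replace the given coordinates of a data manifold by new ones that are few in number, preserve lengths, and depend only on the intrinsic geometry. For manifolds isometric to a Euclidean domain, this goal is met by the Hessian eigenmaps of Donoho and Grimes \cite{DG03}. The constants and the isometric coordinates span the kernel of the Hessian energy
\[
\HH(f)=\int_M|\nabla^2f|^2\dv .
\]

Chen and Wu \cite{CW23} proved that local quadratic fitting estimates the Hessian consistently in the presence of curvature, boundary and nonuniform sampling. They then asked what the minimizers of $\HH$ are on a general manifold. They identified the Euler--Lagrange operator, which can be written as
\[
\mathcal Lf=\Delta^2f+\Div(Ric\,\nabla f),
\]
and showed that its kernel consists of the constants on a closed Einstein manifold of positive scalar curvature. So the energy can be estimated on every manifold, while its kernel gives coordinates only in the flat case. This leads to the question studied here. Is there a version of the Donoho--Grimes theorem that produces finitely many exactly isometric coordinates on every compact manifold?

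Such coordinates exist by Nash's theorem \cite{N56}, but its proofs involve many arbitrary choices. Heat kernels and eigenfunctions give intrinsic embeddings that are approximately isometric \cite{BBG94,Po16}. Wang and Zhu \cite{WZ15} corrected the heat kernel embedding to an exact one for sufficiently small diffusion times. The search for canonical isometric embeddings is also discussed in \cite{IM23}. Minimizing a bending energy among isometric maps into a fixed $\R^N$ is a natural alternative. That problem is not convex, however, and its solution depends on $N$.

Our main contribution is to show that $N$ need not be chosen. We allow infinitely many coordinates, which makes the problem convex, and we add to $\HH$ the term $\tau\int|\nabla^mf|^2$, where $m>2+\frac12\dim M$ and $\tau>0$ is arbitrary. \emph{Every minimizer then uses only finitely many dimensions.} With two convex penalties, the minimizer is a unique, equivariant embedding that is smooth in the interior (Theorem \ref{main}). Without them, its coordinates are ground states of a regularization of $\mathcal L$ in which a stress tensor is added to $Ric$ (Theorem \ref{ground}). On a closed manifold, these coordinates can be learned from random samples by a semidefinite program whose rank is bounded independently of the sample size and the ambient dimension (Theorem \ref{sample}).

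The main difficulty is that the isometry condition consists of infinitely many constraints. The usual rank bound for semidefinite programs \cite{B95,P98} grows like the square root of their number and gives nothing here. Moreover, the Lagrange multiplier is a priori only a rough distribution, so standard elliptic theory does not apply to the Euler--Lagrange equation. We use an exchange argument. We remove a small amount of $N$ coordinates from a minimizer and restore the metric by perturbing a fixed reference map. Because of the cancellation behind G\"unther's proof of Nash's theorem \cite{G89}, the repair costs less energy than the removal saves once $N$ is large.

To our knowledge, this is the first variational principle that yields an exact isometric embedding in finite dimensions, unique up to rigid motions, for every compact Riemannian manifold.

Section 2 sets up the variational problem and its sample version. Section 3 states the main results and outlines the argument. Section 4 treats the Hessian energy without regularization. The proofs of the results in Section 3 are in the appendices.

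We use the following notation. Euclidean spaces are regarded as subspaces of $\ell^2$, and a pair $(F,F')$ of maps into $\ell^2$ is again regarded as a map into $\ell^2$. The dimension of the affine span of $F(M)$ is denoted by $\dim F$. We write $\Delta=\tr\nabla^2$ on functions and tensors, $\delta^*\xi=\sym\nabla\xi$ for a $1$-form $\xi$, and $\|T\|_{H^k}^2=\sum_{j\le k}\int|\nabla^jT|^2\dv$.

\section{Isometric coordinates via the Hessian energy}

Let $(M,g)$ be a compact connected Riemannian manifold of dimension $d$. For maps $F=(f_j)$ and $F'=(f_j')$ from $M$ to $\ell^2$, put
\[
Q(F,F')=\sum_j\sym(df_j\otimes df_j'),\qquad Q(F)=Q(F,F),\qquad \HH(F)=\sum_j\HH(f_j).
\]
The map $F$ is \emph{isometric} if $Q(F)=g$. In this case $\nabla^2F$ is orthogonal to $dF$ and equals the second fundamental form, so $\HH(F)$ is the total bending of $F$.

\subsection{Euclidean case}
Let $M$ be a domain in $\R^d$. Then $\HH(F)=0$ exactly when $F$ is affine. The theorem of Donoho and Grimes can therefore be restated as follows: up to rigid motions, the inclusion of $M$ is the only minimizer of $\HH$ among isometric maps into $\ell^2$. In particular, the minimizer is $d$-dimensional although no dimension was prescribed. We generalize this form of the theorem.

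\subsection{Manifold case}
For an integer $m$ and $\tau>0$, let
\[
\HH_\tau(F)=\int_M\big(|\nabla^2F|^2+\tau|\nabla^mF|^2\big)\dv .
\]
We also use two optional penalties. Let $p_t$ be the heat kernel, with the Neumann condition if $\partial M\ne\emptyset$, and let
\[
\omega(x,y)=\|p_1(x,\cdot)-p_1(y,\cdot)\|_{L^2}^2
\]
be the squared diffusion distance \cite{CL06}. It is smooth on $M\times M$, positive off the diagonal, and vanishes to second order on the diagonal. Let $\GG_F(x)$ be the nonnegative symmetric endomorphism of $S^2T_xM$ given by $\langle\GG_FS,S\rangle=|\nabla^2F(S)|^2$. Define
\begin{align*}
\mathscr D(F)&=\frac1{\Vol(M)}\int_M\int_M\left(\frac{\omega(x,y)}{|F(x)-F(y)|^2}\right)^{d}\dv(x)\dv(y),\\
\mathscr B(F)&=\int_M(\det\GG_F)^{-d}\dv .
\end{align*}
Both take values in $[0,\infty]$. The first penalizes self-intersections, and the second penalizes degeneracy of the second derivatives. For $a,b\ge0$ set
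\[
\PP=a\mathscr D+b\mathscr B,\qquad \EE=\HH_\tau+\PP,
\]
where a term with weight zero is omitted.

\begin{Def}
An {\rm isometric Hessian eigenmap} of $(M,g)$ is a minimizer of $\EE$ among all isometric maps $F\in H^m(M;\ell^2)$.
\end{Def}

The quantities
\begin{equation}\label{quadratic}
Q(F),\qquad \HH_\tau(F),\qquad \GG_F(x),\qquad |F(x)-F(y)|^2
\end{equation}
are linear in the kernel $\langle F(x),F(y)\rangle$. The functions $r^{-d}$ and $(\det\GG)^{-d}$ are convex and decreasing on positive numbers and on positive definite matrices, respectively. Hence the mixture $F_t=(\sqrt{1-t}\,F,\sqrt t\,F')$, $0\le t\le1$, satisfies
\begin{equation}\label{mix}
Q(F_t)=(1-t)Q(F)+tQ(F'),\qquad \EE(F_t)\le(1-t)\EE(F)+t\EE(F').
\end{equation}
This is the sense in which the problem is convex.

\subsection{Random samples}\label{algorithm}
Suppose that $M$ is a closed submanifold of $\R^p$, known only through samples $x_1,\dots,x_n$, and take $a=b=0$. For a symmetric $2$-tensor $h$, put
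\[
\mathsf Rh=\Delta h-\delta^*(2\Div h-d\tr h),\qquad
\|h\|_*^2=\|h\|_{H^{m-1}}^2+\|\mathsf Rh\|_{H^{m-2}}^2 ,
\]
where $d\tr h$ is the differential of the trace. The operator $-\frac12\mathsf R$ has the principal part of the linearized Ricci curvature. For $\Lambda>0$ we replace the isometry constraint by a penalty,
\[
J(F)=\HH_\tau(F)+\Lambda\|Q(F)-g\|_* ,
\]
and discretize $J$ by a higher degree version of the estimator in \cite{CW23}. The inputs are a radius $\varepsilon$ and a degree $D$.

\begin{enumerate}
\item[Step 1.] For each $i$, find the $k_i$ samples within distance $\varepsilon$ of $x_i$. Let $\Pi_i$ be the $d$-plane with origin $x_i$ given by their principal component analysis (PCA), centered at $x_i$.
\item[Step 2.] For a map $F$ on the samples, let $\widehat F_i$ be the polynomial of degree at most $m+1$ on $\Pi_i$ fitted by least squares to the values of $F$ at the projected neighbors. Put $\widehat g_i=Q(\widehat\iota_i)$, where $\iota:M\to\R^p$ is the inclusion.
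\item[Step 3.] Evaluate the integrands in $J$ at the origin of $\Pi_i$, using $\widehat F_i$ and $\widehat g_i$. Replace each integral by the sum over $i$ with weights $|B^d|\varepsilon^d/k_i$, where $|B^d|$ is the volume of the unit ball. Call the result $J_n(F)$.
\item[Step 4.] Minimize $J_n$ over the maps into $\ell^2$ that are polynomials of degree at most $D$ on $\R^p$.
\end{enumerate}

In terms of the Gram matrix of the coefficients of $F$, the function $J_n$ is a linear function plus the Euclidean norm of an affine function. So Step 4 is a finite semidefinite program. It contains no rank constraint.

\section{Finite dimensionality of isometric Hessian eigenmaps}

We first list the standing assumptions.

\begin{ASSUM}\label{A1}
$(M,g)$ is a compact connected smooth Riemannian manifold of dimension $d\geq1$. Its boundary is smooth or empty.
\end{ASSUM}

\begin{ASSUM}\label{A2}
The order $m$ is an integer with $m>2+d/2$, and $\tau>0$, $a\ge0$, $b\ge0$.
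\end{ASSUM}

In particular, maps in $H^m$ are of class $C^{2,1/2}$. Recall that a $C^2$ map is \emph{free} if its first and second partial derivatives are linearly independent at every point.

\begin{Thm}[Variational embedding theorem]\label{main}
Under Assumptions \ref{A1} and \ref{A2}, isometric Hessian eigenmaps exist, and every such map $F$ has the following properties.
\begin{enumerate}
\item[\rm(i)] It is finite dimensional, with
\[
\dim F\le C\Vol(M).
\]
The constant depends only on $(M,g)$ and $m,\tau,a,b$. If $M$ is closed, it depends on $(M,g)$ only through $d$, a lower bound for the injectivity radius, and bounds for the curvature tensor and finitely many of its covariant derivatives.
\item[\rm(ii)] If $a>0$, then $F$ is an embedding and is unique up to rigid motions. Every isometry of $M$ is induced by a rigid motion of the affine span of $F(M)$.
\item[\rm(iii)] If $b>0$, then $F$ is free, and it is $C^\infty$ in the interior of $M$.
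\end{enumerate}
\end{Thm}

For example, take the least admissible $m$ and $\tau=a=b=1$. This assigns to every closed Riemannian manifold a smooth submanifold of a Euclidean space that is isometric to it. Two manifolds are isometric if and only if the assigned submanifolds are congruent.

\begin{Rmk}
The dimension in (i) must be allowed to grow with the volume. A fixed hyperbolic surface of genus two has a normal cover with deck group ${\rm PSL}_2(\mathbb F_q)$ for each prime $q\ge5$. The cover has volume comparable to $q^3$, and a nontrivial representation of this group has dimension at least $(q-1)/2$. For $a>0$, part (ii) gives $\dim F\ge c\Vol(M)^{1/3}$ on these covers.
\end{Rmk}

The next theorem explains the name eigenmap. For a pair $z=(\xi,k)$ consisting of a $1$-form and a symmetric $2$-tensor, write $\DD z=\delta^*\xi+k$. Define
\[
X=\{\DD z:\ z\in H^m\},\qquad \|h\|_X=\min\{\|z\|_{H^m}:\ \DD z=h\}.
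\]
This quotient of $H^m$ is a Hilbert space. It lies between $H^m$ and $H^{m-1}$, and smooth tensors are dense in it. Its dual is therefore a space of tensor distributions.

\begin{Thm}\label{ground}
Suppose Assumptions \ref{A1} and \ref{A2} hold with $a=b=0$. There is $\sigma\in X^*$ such that the quadratic form
\[
f\longmapsto\HH_\tau(f)-\sigma(df\otimes df),\qquad f\in H^m(M),
\]
is nonnegative and has a finite dimensional null space $\mathcal N$. An isometric map in $H^m(M;\ell^2)$ is an isometric Hessian eigenmap if and only if all its coordinates belong to $\mathcal N$.
\end{Thm}

In other words, $M$ is isometrically immersed by ground states of
\[
\Delta^2+\Div\big((Ric+\sigma)\nabla\,\cdot\,\big)+\tau(\nabla^m)^*\nabla^m ,
\]
understood in the sense of quadratic forms. For a Euclidean domain one can take $\sigma=0$, and then $\mathcal N$ is the space of affine functions, as in \cite{DG03}.

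\begin{ASSUM}\label{A3}
$M$ is closed and is smoothly and isometrically embedded in $\R^p$. The samples are i.i.d.\ with a continuous positive density $\rho$. The radius satisfies $\varepsilon\to0$ and $n\varepsilon^d/\log n\to\infty$.
\end{ASSUM}

\begin{Thm}\label{sample}
Suppose Assumptions \ref{A1}--\ref{A3} hold with $a=b=0$. There is $\Lambda_0=\Lambda_0(M,g,m,\tau)$ such that for each $\Lambda>\Lambda_0$ there is $N'=N'(M,g,m,\tau,\Lambda)$ with the following property. Let $D=D_n\to\infty$ sufficiently slowly. With probability tending to one, the program in Section \ref{algorithm} has solutions, and each solution $F_n$, restricted to $M$, satisfies $\dim F_n\le N'$. The $H^m$ distance from $F_n$ to the set of isometric Hessian eigenmaps tends to zero in probability.
\end{Thm}

The admissible growth of $D_n$ may depend on the embedding and on the sampling. The bound $N'$ and the limit set do not.

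Theorems \ref{main} and \ref{ground} are proved in Appendix \ref{proofmain}, and Theorem \ref{sample} in Appendix \ref{proofsample}.

Let us compare these statements with earlier work. Equivariant isometric embeddings of compact manifolds were obtained by Moore and Schlafly \cite{MS80}. The embeddings of Wang and Zhu \cite{WZ15} are canonical in the sense that they result from an intrinsic construction. They require a diffusion time $t$ below a threshold that depends on the metric, and a target dimension much larger than $t^{-d/2}$. Theorem \ref{main} has no smallness condition and characterizes the embedding as a global minimizer.

Optimizing over Gram matrices under local length constraints is the idea of maximum variance unfolding \cite{WS06}. Its duality with eigenvalue optimization was found for graphs in \cite{SBXD06}, and Nayatani \cite{Na25} studied a version for maps from a manifold into $\ell^2$. A related stabilization of the target dimension occurs for harmonic maps into spheres \cite{KS24}, where the constraint involves no derivatives. In such problems finite dimensionality follows once the multiplier is known to be regular enough. Here it is obtained for an arbitrary smooth metric, without assuming any regularity of the multiplier.

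We close this section with an outline of the proof of Theorem \ref{main}(i). Suppose the coordinates of a minimizer span $N$ functions that are orthonormal in $H^m$. Multiply them by a small number $\lambda$ and collect them in a map $v$. Then $\|v\|_{H^m}^2=\lambda^2N$, while $\|v\|_{C^2}\le C\lambda$ independently of $N$. Although $Q(v)$ has only $m-1$ derivatives, G\"unther's identity gives
\[
\|Q(v)\|_X^2\le C\|v\|_{C^2}^2\|v\|_{H^m}^2\le C\lambda^4N .
\]
It follows that the metric $g+Q(v)$ is induced by a map $U$ of energy at most $C(\Vol(M)+\lambda^4N)$. We can mix a little of $U$ into the minimizer and remove the same amount of $v$ without changing the metric. By minimality, $\lambda^2N\le C(\Vol(M)+\lambda^4N)$, which bounds $N$.

\section{Discussion of relevant topics}

It is natural to ask what remains true for the Hessian energy itself. Define the \emph{least bending} of $(M,g)$ by
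\[
\beta(M,g)=\inf\{\HH(F):\ F\text{ is a smooth isometric embedding into some }\R^N\}.
\]
Call a smooth symmetric $2$-tensor $\sigma$ \emph{admissible} if
\[
\int_M\sigma(\nabla f,\nabla f)\dv\le\HH(f)\qquad\text{for all }f\in C^\infty(M).
\]
On a closed manifold, this says that $\mathcal L+\Div(\sigma\nabla\,\cdot\,)$ is nonnegative. The least bending turns out to be determined by this spectral condition.

\begin{Thm}\label{bending}
Under Assumption \ref{A1},
\[
\beta(M,g)=\min_{\substack{F\in H^2(M;\ell^2)\\ Q(F)=g}}\HH(F)
=\sup_{\sigma\ {\rm admissible}}\int_M\tr\sigma\dv .
\]
For $m>2+d/2$, the minimum of $\HH_\tau$ over isometric maps tends to $\beta(M,g)$ as $\tau\to0$.
\end{Thm}

\begin{proof}
The minimum in the middle exists by Lemma \ref{compact}, and it is at most $\beta$. The admissibility inequality extends to $H^2$ by density. Summing it over the coordinates of an isometric map shows that the minimum is at least the supremum. It remains to show that the supremum is at least $\beta$.

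For a smooth symmetric tensor $h$, let $W_0(h)\in[0,\infty]$ be the infimum of $\HH(U)$ over smooth maps $U$ into Euclidean spaces with $Q(U)=h$. Here $\HH$ is always computed with $g$. The function $W_0$ is convex and positively homogeneous. By Lemma \ref{comparison}, it is bounded on a $C^3$ neighborhood of $g$. Also $W_0(g)=\beta$, because mixing an isometric immersion with an arbitrarily small amount of an isometric embedding gives an embedding. By the Hahn--Banach theorem there is a linear functional $\ell$ on smooth tensors, continuous in the $C^3$ norm, with $\ell(g)=\beta$ and $\ell\le W_0$. In particular,
\[
\ell(df\otimes df)\le\HH(f)\qquad\text{for all }f\in C^\infty(M).
\]

We regularize $\ell$ by de Rham's method of averaging over flows. Choose smooth vector fields $Z_1,\dots,Z_r$ that span every tangent space and point strictly inward along $\partial M$. To obtain them, add a large inward field to each member of a spanning family, and include that field in the family. For $s\in(0,t)^r$, let $\phi_s:M\to M$ be the time one flow of $\sum s_jZ_j$. For small $t$, the map $s\mapsto\phi_s(x)$ is a submersion for each $x$. Thus, if $\varphi$ is a smooth probability density with compact support in $(0,t)^r$, the operator
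\[
S_th=\int\varphi(s)\,\phi_s^*h\,ds
\]
has a smooth kernel. Consequently $\ell(S_th)=\int\langle\sigma_t,h\rangle\dv$ for a smooth tensor $\sigma_t$.

The maps $\phi_s$ are within $Ct$ of the identity in $C^2$, so
\[
\int_M\sigma_t(\nabla f,\nabla f)\dv\le\sup_s\HH(f\circ\phi_s)
\le(1+Ct)\HH(f)+Ct\int_M|\nabla f|^2\dv .
\]
Hence $(\sigma_t-Ct\,g)/(1+Ct)$ is admissible. Since $S_tg\to g$ in $C^3$, the integral of its trace tends to $\ell(g)=\beta$.

Finally, the minimum of $\HH_\tau$ is at least $\beta$ by what we have just proved. Testing with a fixed smooth isometric embedding and letting $\tau\to0$ gives the matching upper bound.
\end{proof}

On a closed manifold, Bochner's formula shows that $\lambda_1g-Ric$ is admissible, where $\lambda_1$ is the first positive eigenvalue of $-\Delta$. This choice gives Reilly's inequality $\int|\Delta F|^2\dv\ge d\lambda_1\Vol(M)$ \cite{R77}. Theorem \ref{bending} says that the tensor version of this inequality is sharp for every metric.

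The next example shows that the higher order term cannot simply be dropped from Theorem \ref{main}. It rests on Bieberbach's embedding of the hyperbolic plane \cite{Bi32} and on Calabi's rigidity argument \cite{C53}.

\begin{Prop}\label{hyperbolic}
Let $M$ be a compact connected smooth domain in the hyperbolic plane of curvature $-1$. Then $\beta(M,g)=2\Vol(M)$, and every isometric $F\in H^2(M;\ell^2)$ attaining this value is infinite dimensional. For $a=b=0$, the dimension of the isometric Hessian eigenmaps tends to infinity as $\tau\to0$.
\end{Prop}

\begin{proof}
For $f\in H^2$, Bochner's identity
\[
(\Delta f)^2-|\nabla^2f|^2=Ric(\nabla f,\nabla f)+\Div\Div(df\otimes df)-\Delta|\nabla f|^2
\]
holds in the sense of distributions in the interior. Summing over the coordinates of an isometric $F$ gives $|\nabla^2F|^2=|\Delta F|^2+2$ almost everywhere. So $\HH(F)\ge2\Vol(M)$, with equality exactly when $F$ is harmonic.

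Use the disc model $g=4(1-|\zeta|^2)^{-2}|d\zeta|^2$, with $0$ in the interior of $M$. The holomorphic map $(2\zeta^j/\sqrt j)_{j\ge1}$ is isometric, so $\beta=2\Vol(M)$ by Theorem \ref{bending}. If $F:M\to\R^N$ were harmonic and isometric, then near $0$ we would have $\partial_\zeta F=\sum_{j\ge0}c_j\zeta^j$ with $c_j\in\mathbb C^N$, and
\[
|\partial_\zeta F|^2=2(1-|\zeta|^2)^{-2}=2\sum_{j\ge0}(j+1)|\zeta|^{2j}.
\]
Comparing coefficients shows that the $c_j$ are nonzero and pairwise orthogonal, which is impossible.

If the dimensions of eigenmaps stayed bounded along a sequence $\tau\to0$, then after rigid motions a subsequence would converge weakly in $H^2(M;\R^N)$ and strongly in $H^1$. By Theorem \ref{bending}, the limit would be a finite dimensional isometric minimizer of $\HH$.
\end{proof}

Several questions are left open. We do not know whether finite dimensionality holds for the orders $3\le m\le2+d/2$, or for the Hessian energy alone on closed manifolds. We have not proved smoothness up to the boundary. Theorem \ref{sample} also gives no rate of convergence.

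\section{Conclusion}

Under the isometry constraint, a regularized Hessian energy produces finitely many isometric coordinates on every compact Riemannian manifold. The problem is convex and determines its own target dimension. Without penalties it reduces to the theorem of Donoho and Grimes on Euclidean domains, and with them it selects a unique Nash embedding.

\appendix

\section{Technical lemmas}

\subsection{Conventions}
In this appendix and in Steps 1 and 2 of Appendix \ref{proofmain}, the positive constants $c,C,\eta$ have the dependence allowed in Theorem \ref{main}(i). They never depend on the dimension of a target space. Vector valued maps are measured with the Euclidean norm of the target, and $\alpha=1/2$.

If $M$ is closed, put $\widehat M=M$. Otherwise let $\widehat M$ be the double of $M$, with any smooth extension of $g$. We extend maps and tensors to $\widehat M$ by Seeley's reflection operator \cite{S64}. It is linear, preserves smoothness, and is bounded in the H\"older and Sobolev norms used below, uniformly in the target dimension.

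Fix $r\le1$ with $4r$ smaller than the injectivity radius of $\widehat M$, and fix a maximal $r$-separated set $\{o_i\}$. The balls $B(o_i,r)$ cover $\widehat M$, and the balls $B(o_i,4r)$ have bounded overlap. H\"older norms are suprema of the norms in the normal charts on these balls.

We use three standard facts. First, the Sobolev and interpolation inequalities give
\begin{equation}\label{sobolev}
\|F\|_{C^{2,\alpha}}\le C\sup_{|e|=1}\|\langle F,e\rangle\|_{H^m},\qquad
\|F\|_{H^m}^2\le C\big(\HH_\tau(F)+\|F\|_{L^2}^2\big).
\end{equation}
The first inequality follows from its scalar case, since $|w|=\sup_{|e|=1}\langle w,e\rangle$ for a vector $w$.

Second, on tensors over $\widehat M$, the operator $(1-\Delta)^{-1}$ has norm at most $C$ from $C^\alpha$ to $C^{2,\alpha}$ and from $H^{m-2}$ to $H^m$. Indeed, it is a contraction in $L^\infty$ and in $L^2$, and one applies interior estimates in the charts.

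Third, for $\ell^2$-valued tensors on $\widehat M$,
\begin{equation}\label{moser}
\|\langle T,T'\rangle\|_{H^{m-2}}\le C\big(\|T\|_{L^\infty}\|T'\|_{H^{m-2}}+\|T\|_{H^{m-2}}\|T'\|_{L^\infty}\big).
\end{equation}
This follows from the Leibniz rule and the inequalities
\[
\|\nabla^jT\|_{L^{2k/j}}\le C\|T\|_{L^\infty}^{1-j/k}\|\nabla^kT\|_{L^2}^{j/k},\qquad 0<j<k,
\]
of \cite[Section 12]{H82}. Their proof uses only integration by parts and the Cauchy--Schwarz and H\"older inequalities, so the constants do not depend on the target dimension.

We also record that $\omega(x,y)^{1/2}$ is the supremum of $|e^\Delta f(x)-e^\Delta f(y)|$ over $\|f\|_{L^2}=1$. Elliptic estimates give $\|e^\Delta f\|_{H^m}\le C\|f\|_{L^2}$, and therefore
\begin{equation}\label{omega}
\omega(x,y)\le C\min\{\dist(x,y),1\}^2 .
\end{equation}

\subsection{Perturbing the induced metric}
The next two lemmas adapt G\"unther's method \cite{G89}; see \cite{Pe26} for a recent exposition. We prove them because we need Sobolev bounds that require smallness only in a H\"older norm and that are uniform in the target dimension.

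\begin{Lma}\label{gunther}
There is a symmetric bilinear map $\Gamma$ on $H^m(M;\ell^2)$ such that $\DD\Gamma(u,v)=Q(u,v)$ and
\begin{align}
\|\Gamma(u,v)\|_{C^{2,\alpha}}&\le C\|u\|_{C^{2,\alpha}}\|v\|_{C^{2,\alpha}},\label{holder}\\
\|Q(u,v)\|_X\le\|\Gamma(u,v)\|_{H^m}&\le C\big(\|u\|_{C^2}\|v\|_{H^m}+\|u\|_{H^m}\|v\|_{C^2}\big).\label{tame}
\end{align}
The same holds on $\widehat M$.
\end{Lma}

\begin{proof}
By extension and restriction it suffices to work on $\widehat M$. The commutator $[\Delta,\delta^*]=\Delta\delta^*-\delta^*\Delta$ has order at most one. If a tensor $h$ satisfies $(1-\Delta)h=\delta^*A+B$, then
\begin{equation}\label{split}
h=\DD(\xi,k),\quad \xi=(1-\Delta)^{-1}A,\quad k=(1-\Delta)^{-1}\big(B+[\Delta,\delta^*]\xi\big),
\end{equation}
as one checks by applying $1-\Delta$.

For a scalar function $f$ we have $\Delta df=d\Delta f+Ric(\nabla f)$ and
\[
\sym(d\Delta f\otimes df)=\delta^*(\Delta f\,df)-\Delta f\,\nabla^2f .
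\]
So \eqref{split} applies to $h=df\otimes df$, with
\begin{align*}
A&=-2\Delta f\,df,\\
B&=df\otimes df+2\Delta f\,\nabla^2f-2\nabla^2f\circ\nabla^2f-2\sym\big(Ric(\nabla f)\otimes df\big).
\end{align*}
Polarize these expressions, sum over the coordinates, and let $\Gamma(u,v)$ be the resulting pair $(\xi,k)$. The tensors $A$ and $B$ are then contractions, with smooth coefficients, of $\langle\nabla^iu,\nabla^jv\rangle$ for $i,j\in\{1,2\}$. The product estimate in $C^\alpha$, the inequality \eqref{moser}, and the bounds for $(1-\Delta)^{-1}$ give the claim.
\end{proof}

Let $\Phi$ be a smooth free map into a Euclidean space. For $z=(\xi,k)$, let $E_\Phi z$ be the pointwise least norm solution $u$ of
\[
2\langle d\Phi,u\rangle=\xi,\qquad -2\langle\nabla^2\Phi,u\rangle=k .
\]
Then $E_\Phi$ is a smooth bundle map. Since $\delta^*\langle d\Phi,u\rangle=\langle\nabla^2\Phi,u\rangle+Q(\Phi,u)$, we obtain Nash's identity
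\begin{equation}\label{nash}
2Q(\Phi,E_\Phi z)=\DD z .
\end{equation}

\begin{Lma}\label{comparison}
There are $\eta>0$ and a smooth free map $\Phi$ with
\begin{equation}\label{Phi}
|\Phi(x)-\Phi(y)|\ge c\min\{\dist(x,y),1\},\qquad \GG_\Phi\ge cI,
\end{equation}
such that the following holds. For every $z\in H^m$ with $\|z\|_{C^{2,\alpha}}\le\eta$, there is a map $U=(\Phi,U')$ from $M$ to a Euclidean space with
\[
Q(U)=g+\DD z,\qquad \|U\|_{C^2}\le C,\qquad \|U\|_{H^m}^2\le C\big(\Vol(M)+\|z\|_{H^m}^2\big).
\]
If $z$ is smooth, then $U$ is smooth.
\end{Lma}

\begin{proof}
We again work on $\widehat M$. Let $y_i^1,\dots,y_i^d$ be normal coordinates at $o_i$. Let $\chi_i$ be a cutoff function that equals one on $B(o_i,2r)$ and is supported in $B(o_i,3r)$. Put
\[
\Phi=c_0\big(\chi_i,\ \chi_iy_i^j,\ \chi_iy_i^jy_i^k\big)_{i,j,k}.
\]
By bounded overlap, the derivatives of $\Phi$ of any fixed order are bounded by $C$. We choose $c_0$ so that $Q(\Phi)\le g/4$. If $x\in B(o_i,r)$, the block with index $i$ alone gives \eqref{Phi} and shows that $\Phi$ is uniformly free at $x$. Hence $E=E_\Phi$ has norm at most $C$ on $C^{2,\alpha}$ and on $H^m$.

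Next we approximate $g'=g-2Q(\Phi)\ge g/2$ by Nash's spirals \cite{N54}. Let $\nu$ run over the forms $dy^j$ and $dy^j+dy^k$, $j<k$. The tensors $\nu\otimes\nu$ form a basis of the symmetric $2$-tensors. After a linear change of normal coordinates at any given point, all coefficients of $g'$ in this basis equal one at that point. They are then at least $1/2$ on a ball of radius $c$. Take a cover by such balls with bounded overlap, and subordinate cutoff functions whose squares sum to one. This gives
\[
g'=\sum_l\kappa_l^2\,d\theta_l\otimes d\theta_l ,
\]
where the $\kappa_l$ are smooth with boundedly overlapping supports, $\theta_l$ is defined near the support of $\kappa_l$, and all derivatives of any fixed order are bounded by $C$. The map
\[
Y=\mu^{-1}(\kappa_l\cos\mu\theta_l,\ \kappa_l\sin\mu\theta_l)_l
\]
satisfies $Q(Y)=g'+k_0$, where $k_0=\mu^{-2}\sum_ld\kappa_l\otimes d\kappa_l$. Put $z_0=(0,k_0)$. Given $\eta$, choose $\mu$ so that $\|z_0\|_{C^{2,\alpha}}\le\eta$.

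Consider the equation
\begin{equation}\label{fixed}
w=z-z_0-\Gamma(Ew,Ew)
\end{equation}
on the set
\[
\{w:\ \|w\|_{C^{2,\alpha}}\le3\eta,\ \ \|w\|_{H^m}\le2\|z-z_0\|_{H^m}\},
\]
which is closed in $C^{2,\alpha}$. On this set, Lemma \ref{gunther} gives
\[
\|\Gamma(Ew,Ew)\|_{C^{2,\alpha}}\le C\eta^2,\qquad \|\Gamma(Ew,Ew)\|_{H^m}\le C\eta\|w\|_{H^m},
\]
and the right side of \eqref{fixed} has Lipschitz constant at most $C\eta$ in $C^{2,\alpha}$. These constants do not depend on $\mu$. For small $\eta$, the right side is therefore a contraction of the set into itself, and \eqref{fixed} has a solution. By \eqref{nash},
\[
Q(\Phi+Ew)=Q(\Phi)+\DD w+\DD\Gamma(Ew,Ew)=Q(\Phi)+\DD z-k_0 .
\]
Thus $U=(\Phi,\,Y,\,\Phi+Ew)$ has the required metric and satisfies the stated bounds.

Suppose $z$ is smooth. Applying $1-\Delta$ to \eqref{fixed} gives a second order system for $w$ with smooth coefficients. Its linear part is $-\Delta$ plus lower order terms, and the rest is quadratic in $(w,\nabla w,\nabla^2w)$. For small $\eta$ the system is strongly elliptic at $w$. Difference quotients and Schauder estimates show that $w$ is smooth.
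\end{proof}

By \eqref{omega}, \eqref{Phi} and the monotonicity of the penalties, the maps in Lemma \ref{comparison} satisfy
\begin{equation}\label{penalty}
\PP(U)\le\PP(\Phi)\le\PP(\Phi/\sqrt2)\le C\Vol(M).
\end{equation}

\begin{Lma}\label{range}
If $F\in H^m(M;\R^N)$ is free, then $u\mapsto Q(F,u)$ maps $H^m(M;\R^N)$ onto a closed subspace of $X$ of finite codimension.
\end{Lma}

\begin{proof}
In this proof constants may depend on $F$. Choose a smooth $F'$ with $\|F-F'\|_{H^m}\le t$. For small $t$ it is free, and $\sup|E_{F'}|$ is bounded independently of $t$. For $h\in X$, let $z(h)$ be the representative of least norm, which is linear in $h$. Put $Sh=E_{F'}z(h)$. The Leibniz rule gives
\[
\|Sh\|_{H^m}\le C\|h\|_X+C_t\|z(h)\|_{H^{m-1}} .
\]
By \eqref{nash} we have $2Q(F,Sh)=h+Rh$, where $Rh=2Q(F-F',Sh)$. By \eqref{tame},
\[
\|Rh\|_X\le Ct\|h\|_X+C_t'\|z(h)\|_{H^{m-1}} .
\]
Fix $t$ with $Ct\le1/4$. The map $z:X\to H^{m-1}$ is compact, so $R$ has norm at most $1/2$ on a closed subspace of finite codimension. Hence $I+R$ is an invertible operator plus an operator of finite rank. Its range is closed, has finite codimension, and is contained in the range of $Q(F,\cdot)$. The claim follows.
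\end{proof}

\subsection{Compactness}

\begin{Lma}\label{compact}
Let $k\ge2$, and let $F_n$ be bounded in $H^k(M;\ell^2)$. After applying to each $F_n$ a linear isometry from its closed linear span into $\ell^2$, a subsequence converges weakly in $H^k$ and strongly in $H^{k-1}$. If $k=m$, it also converges in $C^2$.
\end{Lma}

\begin{proof}
Choose an orthonormal basis $\{\psi_j\}$ of $L^2(M)$ that is also an orthogonal basis of $H^k(M)$. Then $\|\psi_j\|_{H^k}\to\infty$. Write $F_n=\sum_jc_{nj}\psi_j$ with $c_{nj}\in\ell^2$. By the Gram--Schmidt process we may assume that $c_{nj}\in\R^j$. Since $\sum_j|c_{nj}|^2\|\psi_j\|_{H^k}^2$ is bounded, the sequence is precompact in $L^2(M;\ell^2)$. The remaining assertions follow from weak compactness and interpolation.
\end{proof}

\begin{Lma}\label{reverse}
For each $L>0$ there is $N(L)$ such that every subspace of $H^m(M)$ on which $\|f\|_{H^m}\le L\|f\|_{C^2}$ has dimension at most $N(L)$.
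\end{Lma}

\begin{proof}
The embedding $H^m\subset C^2$ is compact. So $\|f\|_{C^2}\le(2L)^{-1}\|f\|_{H^m}$ on a closed subspace of some finite codimension $N(L)$. This subspace meets the given one only at zero.
\end{proof}

\section{Proof of the main theorem}\label{proofmain}

We prove Theorem \ref{main} in five steps. Theorem \ref{ground} is obtained in Step 4.

\subsection{Step 1: Existence}
Lemma \ref{comparison} with $z=0$, together with \eqref{penalty}, gives an isometric map of finite energy. Take a minimizing sequence of maps with mean zero. Isometric maps satisfy $\int|\nabla F|^2\dv=d\Vol(M)$, so the sequence is bounded in $H^m$ by the Poincar\'e inequality and \eqref{sobolev}. Lemma \ref{compact} gives a limit in $C^2$, which is isometric. It is a minimizer, by the weak lower semicontinuity of $\HH_\tau$ and by Fatou's lemma for $\PP$.

\subsection{Step 2: The exchange argument}
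Let $F$ be a minimizer with mean zero. Then $\dim F$ is the dimension of the space
\[
\mathcal V=\{\langle F,e\rangle:\ e\in\ell^2\}\subset H^m(M).
\]
Suppose that $v_1,\dots,v_N\in\mathcal V$ are orthonormal in $H^m$. For $\lambda\in(0,1)$ put $v=\lambda(v_1,\dots,v_N)$. Then $v=TF$ for a bounded linear map $T:\ell^2\to\R^N$. The constants below do not depend on $N$ or $\lambda$.

For each unit vector $e\in\R^N$ we have $\|\langle v,e\rangle\|_{H^m}=\lambda$. So \eqref{sobolev} gives
\begin{equation}\label{bessel}
\|v\|_{C^{2,\alpha}}\le C\lambda,\qquad \|v\|_{H^m}^2=\lambda^2N .
\end{equation}
By Lemma \ref{gunther}, the pair $z=\Gamma(v,v)$ satisfies $\|z\|_{C^{2,\alpha}}\le C\lambda^2$ and $\|z\|_{H^m}^2\le C\lambda^4N$. For small $\lambda$, Lemma \ref{comparison} provides $U=(\Phi,U')$ with
\begin{equation}\label{repair}
Q(U)=g+Q(v),\qquad \HH_\tau(U)\le C\big(\Vol(M)+\lambda^4N\big).
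\end{equation}
By \eqref{Phi} and \eqref{bessel}, for small $\lambda$ we also have
\begin{equation}\label{room}
\begin{gathered}
|U(x)-U(y)|^2-|v(x)-v(y)|^2\ge\tfrac12|\Phi(x)-\Phi(y)|^2,\\
\GG_U-\GG_v\ge\tfrac12\GG_\Phi .
\end{gathered}
\end{equation}

Choose $t\in(0,1)$ so small that the operator $(1-t)I-tT^*T$ on $\ell^2$ is positive, and define
\[
F_t=\Big(\big((1-t)I-tT^*T\big)^{1/2}F,\ \sqrt t\,U\Big).
\]
Each quantity $q$ listed in \eqref{quadratic} satisfies
\[
q(F_t)=(1-t)\,q(F)+t\big(q(U)-q(v)\big).
\]
By \eqref{repair}, the map $F_t$ is isometric. By \eqref{room} and the convexity and monotonicity of the penalties,
\[
\EE(F_t)\le(1-t)\EE(F)+t\big(\HH_\tau(U)-\HH_\tau(v)+\PP(\Phi/\sqrt2)\big).
\]
Since $\EE(F_t)\ge\EE(F)\ge0$, it follows that
\[
\HH_\tau(v)\le\HH_\tau(U)+\PP(\Phi/\sqrt2)\le C\big(\Vol(M)+\lambda^4N\big).
\]
Moreover $\|v\|_{L^2}^2\le C\lambda^2\Vol(M)$ by \eqref{bessel}. The second inequality in \eqref{sobolev} now gives
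\[
\lambda^2N\le C\big(\Vol(M)+\lambda^4N\big).
\]
Fix $\lambda$ small enough for the preceding steps and with $C\lambda^2\le1/2$. Then $N\le2C\lambda^{-2}\Vol(M)$. This proves (i).

\subsection{Step 3: Injectivity, uniqueness and freeness}
Let $a>0$, and suppose that $F(x_0)=F(y_0)$ with $x_0\ne y_0$. Then
\[
|F(x)-F(y)|\le\dist(x,x_0)+\dist(y,y_0),
\]
while $\omega$ is bounded below near $(x_0,y_0)$. Since $M\times M$ has dimension $2d$, this forces $\mathscr D(F)=\infty$. So a minimizer is an injective immersion, and hence an embedding.

If $F$ and $F'$ are two minimizers, equality must hold in \eqref{mix} at $t=1/2$. The function $r^{-d}$ is strictly convex, and $\omega>0$ off the diagonal. Thus $|F(x)-F(y)|=|F'(x)-F'(y)|$ almost everywhere, and everywhere by continuity. Hence $F$ and $F'$ differ by a rigid motion. Applying this to $F'=F\circ\gamma$, where $\gamma$ is an isometry of $M$, completes the proof of (ii).

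Let $b>0$, and suppose that $\det\GG_F(x_0)=0$. Since $\nabla^2F\in C^{1/2}$, the least eigenvalue of $\GG_F(x)$ is $O(\dist(x,x_0))$, and so is the determinant. This forces $\mathscr B(F)=\infty$. Therefore $\GG_F$ is positive definite everywhere. Since $dF$ is injective and orthogonal to $\nabla^2F$, the map $F$ is free.

\subsection{Step 4: The stress tensor}
By \eqref{tame}, $Q$ is a bounded quadratic map from $H^m(M;\ell^2)$ to $X$. For $h\in X$ define
\[
W(h)=\inf\{\EE(U):\ U\in H^m(M;\ell^2),\ Q(U)=h\}\in[0,\infty],
\]
where $\EE$ is always computed with $g$. This function is convex by \eqref{mix}. It is bounded on a neighborhood of $g$ in $X$, by Lemma \ref{comparison}, \eqref{sobolev} and \eqref{penalty}. It therefore has a subgradient $\sigma\in X^*$ at $g$, which means that
\begin{equation}\label{multiplier}
\EE(U)-\sigma(Q(U))\ge W(g)-\sigma(g)\qquad\text{for all }U\in H^m(M;\ell^2).
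\end{equation}
Equality holds for every isometric Hessian eigenmap.

Now let $a=b=0$. Then $W$ is positively homogeneous, so $\sigma(g)=W(g)$. By \eqref{multiplier}, the form in Theorem \ref{ground} is nonnegative. On its null space $\mathcal N$, \eqref{sobolev} and \eqref{tame} give
\[
\|f\|_{H^m}^2\le C\big(\sigma(df\otimes df)+\|f\|_{L^2}^2\big)\le C'\|f\|_{C^2}\|f\|_{H^m}.
\]
So $\mathcal N$ is finite dimensional by Lemma \ref{reverse}. Finally, an isometric map $F=(f_j)$ satisfies
\[
\HH_\tau(F)-W(g)=\sum_j\big(\HH_\tau(f_j)-\sigma(df_j\otimes df_j)\big).
\]
This vanishes exactly when every $f_j$ lies in $\mathcal N$. Theorem \ref{ground} is proved.

\subsection{Step 5: Smoothness}
We use Angenent's parameter trick \cite{A90}, which derives regularity from the implicit function theorem. Let $b>0$. By Steps 2 and 3, a minimizer $F$ belongs to $H=H^m(M;\R^N)$ for some $N$. It is free, and it is an embedding if $a>0$.

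Take a chart centered at an interior point, and a cutoff function $\chi$ supported in the interior of the chart and equal to one near the center. For $s\in\R^d$, let $\phi_s$ be the composition of the flows of $\chi\partial_1,\dots,\chi\partial_d$ for the times $s_1,\dots,s_d$. For small $s$ we have $\phi_s(0)=s$. It therefore suffices to prove that $s\mapsto F\circ\phi_s\in H$ is smooth near $s=0$.

\smallskip
{\bf The transported equations.}
For a diffeomorphism $\phi$, the Levi-Civita connections of $g$ and $\phi^*g$ differ by a smooth tensor. So $\phi^*\delta^*\xi-\delta^*\phi^*\xi$ is of order zero in $\phi^*\xi$. Each of the $d$ flows therefore acts on $X$ by a locally bounded group of operators. This group is strongly continuous, because smooth tensors are dense. Its adjoint group is also strongly continuous, because $X$ is a Hilbert space. Put
\[
F_s=F\circ\phi_s,\qquad \sigma_s(h)=\sigma\big((\phi_s^{-1})^*h\big),\qquad \EE_s(U)=\EE(U\circ\phi_s^{-1}).
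\]
Then $w_s=(F_s,\sigma_s)$ is a norm continuous function of $s$ with values in $H\times X^*$.

The function $\EE_s(U)$ is smooth in $(s,U)$ near $(0,F)$. To see this, note that $\EE_s$ is given by the formula for $\EE$ with $g$ and $\omega$ replaced by their pullbacks. Its quadratic part has coefficients that are smooth in $s$. The term $\mathscr B$ is smooth in $(s,U)\in\R^d\times C^2$ near $(0,F)$, since $\GG_F>0$. For $\mathscr D$, the ratios
\[
\frac{\omega(\phi_sx,\phi_sy)}{\dist(x,y)^2}\qquad\text{and}\qquad\frac{|U(x)-U(y)|^2}{\dist(x,y)^2}
\]
are smooth functions of $s$ and of $U\in C^1$, respectively, with values in $L^\infty(M\times M)$. For the first ratio, this holds because every $s$-derivative of the numerator vanishes to second order on the diagonal. The second ratio is quadratic in $U$, and it is bounded below near the embedding $F$ when $a>0$.

Thus the map
\[
\Theta(s,U,\varsigma)=\big(\EE_s'(U)-2\varsigma(Q(U,\cdot)),\ Q(U)-\phi_s^*g\big)\in H^*\times X
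\]
is smooth near $(0,w_0)$. By \eqref{multiplier}, $F_s$ minimizes $\EE_s-\sigma_s\circ Q$, so $\Theta(s,w_s)=0$.

\smallskip
{\bf The linearization.}
The derivative of $\Theta$ with respect to $(U,\varsigma)$ at $(0,w_0)$ is
\[
\mathcal T(u,\varsigma)=(\mathcal Au-\mathcal C^*\varsigma,\ \mathcal Cu),
\]
where
\[
\mathcal Cu=2Q(F,u),\qquad \mathcal A=\EE''(F)-2\sigma(Q(\cdot,\cdot)).
\]
Write $\mathcal A=\mathcal A_0+\mathcal K$, where $\mathcal A_0:H\to H^*$ corresponds to the coercive form $2\HH_\tau(u)+\|u\|_{L^2}^2$. The penalties are smooth on $C^2$ near $F$, so \eqref{tame} gives
\[
|\langle\mathcal Ku,u'\rangle|\le C\big(\|u\|_{C^2}\|u'\|_{H^m}+\|u\|_{H^m}\|u'\|_{C^2}\big).
\]
The right side tends to zero whenever $u$ and $u'$ both tend weakly to zero. Hence $\mathcal K$ is compact.

By Lemma \ref{range}, $\mathcal C^*$ is bounded below on a closed subspace $Z\subset X^*$ of finite codimension. If $\varsigma\in Z$ and $(\mathcal A_0u-\mathcal C^*\varsigma,\mathcal Cu)=(\zeta,h)$, then
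\[
c\|\varsigma\|^2\le\langle\mathcal C^*\varsigma,\mathcal A_0^{-1}\mathcal C^*\varsigma\rangle=\varsigma\big(h-\mathcal C\mathcal A_0^{-1}\zeta\big).
\]
So $\|\varsigma\|+\|u\|\le C(\|\zeta\|+\|h\|)$. Thus $\mathcal T$ is a compact perturbation of an operator that is bounded below on a subspace of finite codimension. It therefore has closed range and finite dimensional kernel.

\smallskip
{\bf The implicit function theorem.}
Smooth maps are dense in $L^2$, and smooth tensors are dense in $X$. We can therefore choose finitely many smooth $\psi_i$ and $h_j$ such that
\[
\pi(u,\varsigma)=\Big(\int_M\langle u,\psi_i\rangle\dv,\ \varsigma(h_j)\Big)_{i,j}
\]
is injective on $\ker\mathcal T$. The operator $(\mathcal T,\pi)$ is then injective with closed range, so it has a bounded left inverse $\mathcal S$. Consider the equation
\[
\mathcal S\big(\Theta(s,w),\ \pi w-y\big)=0 .
\]
The derivative of its left side in $w$ at $(s,y,w)=(0,\pi w_0,w_0)$ is the identity. So its solutions near that point are given by a smooth function $w=\Psi(s,y)$. Since $w_s$ is continuous in $s$, we obtain
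\[
w_s=\Psi(s,\pi w_s)\qquad\text{for small }s .
\]
Finally, $s\mapsto\pi w_s$ is smooth, because $\phi_s$ can be moved onto the smooth objects $\psi_i$ and $h_j$. Hence $s\mapsto F_s$ is smooth. This proves (iii) and completes the proof of Theorem \ref{main}. \qed

\section{Proof of the sampling theorem}\label{proofsample}

\subsection{Step 1: The penalty is exact}
On a closed manifold, $\|\cdot\|_*$ is equivalent to the norm of $X$. Indeed, the third order terms in $\mathsf R\delta^*\xi$ cancel, so $\|\DD z\|_*\le C\|z\|_{H^m}$. Conversely, \eqref{split} applies to any $h\in X$ with $A=d\tr h-2\Div h$ and $B=h-\mathsf Rh$, and gives $\|h\|_X\le C\|h\|_*$.

Let $\Lambda_0$ be the norm of the functional $\sigma$ of Theorem \ref{ground} with respect to $\|\cdot\|_*$. By \eqref{multiplier},
\begin{equation}\label{exact}
J(F)\ge W(g)+(\Lambda-\Lambda_0)\|Q(F)-g\|_* .
\end{equation}
Adding constants to $F$ changes neither $J$ nor $J_n$, so we may take all maps to have mean zero. We have $\int|\nabla F|^2\dv\le C\|Q(F)\|_*$. The Poincar\'e inequality and \eqref{sobolev} then give
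\begin{equation}\label{coercive}
J(F)\ge c\|F\|_{H^m}^2-C .
\end{equation}

\subsection{Step 2: The coefficients converge}
By Chernoff's inequality and a union bound, the following hold with probability tending to one. First,
\[
k_i=(1+o(1))\,n\rho(x_i)|B^d|\varepsilon^d\qquad\text{uniformly in }i .
\]
Second, for any fixed $c>0$, every geodesic ball of radius $c\varepsilon$ contains at least $c'n\varepsilon^d$ samples, with $c'>0$ depending on $c$.

The normal components of the vectors from $x_i$ to its neighbors are $O(\varepsilon^2)$. Their tangential second moment is at least $c\varepsilon^2$ in each direction. So $\Pi_i$ makes an angle $O(\varepsilon)$ with $T_{x_i}M$, and near $x_i$ the manifold is a graph over $\Pi_i$ with uniformly bounded derivatives.

Consider a polynomial of degree at most $m+1$ on the disc of radius $\varepsilon/2$ in $\Pi_i$. Its absolute value is at least half its maximum on some disc of radius $c\varepsilon$. Its derivatives of order $j$ at the origin are therefore bounded by $C\varepsilon^{-j}$ times its root mean square over the projected neighbors. As in the reduction trick of \cite{CW23}, we subtract the Taylor polynomial of a smooth function before fitting. The remainder is $O(\varepsilon^{m+2})$, and least squares fitting is an orthogonal projection. Thus all derivatives of order at most $m+1$ of a fixed smooth function, including the coordinates of $\iota$, are estimated with error $O(\varepsilon)$, uniformly in $i$. The integrands in $J$ depend smoothly on these derivatives. By the law of large numbers, the weighted sums in the algorithm converge in probability to the corresponding integrals.

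Fix $D$. Let $\{\psi_j\}$ be an $H^m$-orthonormal basis of the mean zero restrictions to $M$ of polynomials of degree at most $D$. For $F=\sum_jc_j\psi_j$, put $K_F=(\langle c_j,c_k\rangle)_{j,k}$, so that $\tr K_F=\|F\|_{H^m}^2$. We can write
\[
J_n(F)=L_n(K_F)+\Lambda\,|(K_F,1)|_n ,
\]
where $L_n$ is linear and $|\cdot|_n$ is the seminorm on pairs $(K,t)$ that discretizes $\|\sum K_{jk}Q(\psi_j,\psi_k)-tg\|_*$. The finitely many coefficients of $L_n$ and $|\cdot|_n^2$ converge in probability. Hence, for all such $F$ and for $t\in\{0,1\}$,
\begin{equation}\label{approx}
|L_n(K_F)-\HH_\tau(F)|+\Lambda\,\big|\,|(K_F,t)|_n-\|Q(F)-tg\|_*\big|\le\delta_n\big(t+\|F\|_{H^m}^2\big),
\end{equation}
where $\delta_n\to0$ in probability. By a diagonal argument, if $D=D_n\to\infty$ sufficiently slowly, then \eqref{approx} holds with a deterministic sequence $\delta_n\to0$ on events of probability tending to one. We work on these events.

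\subsection{Step 3: Bounded rank and convergence}
By \eqref{coercive} and \eqref{approx}, $J_n$ is coercive for large $n$. So minimizers $F_n$ exist, and comparison with the zero map shows that they are bounded in $H^m$.

Let $u=\langle F_n,e\rangle$ with $|e|=1$. Deleting this coordinate replaces $K_{F_n}$ by $K_{F_n}-K_u$, and it cannot decrease $J_n$. By the triangle inequality,
\[
L_n(K_u)\le\Lambda\,|(K_u,0)|_n .
\]
Combining this with \eqref{approx} and \eqref{tame} gives
\[
\HH_\tau(u)\le C\Lambda\|u\|_{C^2}\|u\|_{H^m}+\delta_n\|u\|_{H^m}^2 .
\]
By \eqref{sobolev}, for large $n$ we obtain $\|u\|_{H^m}\le L\|u\|_{C^2}$, where $L$ depends only on $(M,g)$, $m$, $\tau$ and $\Lambda$. Lemma \ref{reverse} gives $\dim F_n\le N':=N(L)$.

Restrictions of polynomials are dense in $H^m(M)$, and $J$ is continuous on $H^m$. Approximating an isometric Hessian eigenmap and using \eqref{approx}, we find $\limsup J(F_n)\le W(g)$. By \eqref{exact}, it follows that $Q(F_n)\to g$ in $X$.

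After rotations, $F_n$ takes values in $\R^{N'}$. Every subsequence then has a further subsequence that converges weakly in $H^m$ and strongly in $C^2$ to an isometric map $F$. Along it,
\[
W(g)\le\HH_\tau(F)\le\liminf\HH_\tau(F_n)\le\limsup\HH_\tau(F_n)\le W(g).
\]
So $F$ is an isometric Hessian eigenmap and the energies converge. By \eqref{sobolev}, the convergence is strong in $H^m$. This proves Theorem \ref{sample}. \qed

\begin{thebibliography}{SBXD06}

\bibitem[A90]{A90}
S. B. Angenent, {\it Nonlinear analytic semiflows}, Proc. Roy. Soc. Edinburgh Sect. A {\bf 115}, pp. 91--107, 1990.

\bibitem[B95]{B95}
A. I. Barvinok, {\it Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. {\bf 13}, pp. 189--202, 1995.

\bibitem[BBG94]{BBG94}
P. B\'erard, G. Besson, and S. Gallot, {\it Embedding Riemannian manifolds by their heat kernel}, Geom. Funct. Anal. {\bf 4}, pp. 373--398, 1994.

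\bibitem[Bi32]{Bi32}
L. Bieberbach, {\it Eine singularit\"atenfreie Fl\"ache konstanter negativer Kr\"ummung im Hilbertschen Raum}, Comment. Math. Helv. {\bf 4}, pp. 248--255, 1932.

\bibitem[C53]{C53}
E. Calabi, {\it Isometric imbedding of complex manifolds}, Ann. of Math. {\bf 58}, pp. 1--23, 1953.

\bibitem[CL06]{CL06}
R. R. Coifman and S. Lafon, {\it Diffusion maps}, Appl. Comput. Harmon. Anal. {\bf 21}, pp. 5--30, 2006.

\bibitem[CW23]{CW23}
C.-W. Chen and H.-T. Wu, {\it Convergence of Hessian estimator from random samples on a manifold with boundary}, arXiv:2303.12547, 2023.

\bibitem[DG03]{DG03}
D. L. Donoho and C. Grimes, {\it Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data}, Proc. Natl. Acad. Sci. {\bf 100}, pp. 5591--5596, 2003.

\bibitem[G89]{G89}
M. G\"unther, {\it On the perturbation problem associated to isometric embeddings of Riemannian manifolds}, Ann. Global Anal. Geom. {\bf 7}, pp. 69--77, 1989.

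\bibitem[H82]{H82}
R. S. Hamilton, {\it Three-manifolds with positive Ricci curvature}, J. Differential Geom. {\bf 17}, pp. 255--306, 1982.

\bibitem[IM23]{IM23}
D. Inauen and G. Menon, {\it Stochastic Nash evolution}, arXiv:2312.06541, 2023.

\bibitem[KS24]{KS24}
M. Karpukhin and D. Stern, {\it Existence of harmonic maps and eigenvalue optimization in higher dimensions}, Invent. Math. {\bf 236}, pp. 713--778, 2024.

\bibitem[MS80]{MS80}
J. D. Moore and R. Schlafly, {\it On equivariant isometric embeddings}, Math. Z. {\bf 173}, pp. 119--133, 1980.

\bibitem[N54]{N54}
J. Nash, {\it $C^1$ isometric imbeddings}, Ann. of Math. {\bf 60}, pp. 383--396, 1954.

\bibitem[N56]{N56}
J. Nash, {\it The imbedding problem for Riemannian manifolds}, Ann. of Math. {\bf 63}, pp. 20--63, 1956.

\bibitem[Na25]{Na25}
S. Nayatani, {\it First-eigenvalue maximization and inflation of maps}, preprint, 2025.

\bibitem[P98]{P98}
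G. Pataki, {\it On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. {\bf 23}, pp. 339--358, 1998.

\bibitem[Pe26]{Pe26}
A. Petrunin, {\it Nash's theorem via G\"unther's trick}, arXiv:2606.13564, 2026.

\bibitem[Po16]{Po16}
J. W. Portegies, {\it Embeddings of Riemannian manifolds with heat kernels and eigenfunctions}, Comm. Pure Appl. Math. {\bf 69}, pp. 478--518, 2016.

\bibitem[R77]{R77}
R. C. Reilly, {\it On the first eigenvalue of the Laplacian for compact submanifolds of Euclidean space}, Comment. Math. Helv. {\bf 52}, pp. 525--533, 1977.

\bibitem[S64]{S64}
R. T. Seeley, {\it Extension of $C^\infty$ functions defined in a half space}, Proc. Amer. Math. Soc. {\bf 15}, pp. 625--626, 1964.

\bibitem[SBXD06]{SBXD06}
J. Sun, S. Boyd, L. Xiao, and P. Diaconis, {\it The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem}, SIAM Rev. {\bf 48}, pp. 681--699, 2006.

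\bibitem[WS06]{WS06}
K. Q. Weinberger and L. K. Saul, {\it Unsupervised learning of image manifolds by semidefinite programming}, Int. J. Comput. Vis. {\bf 70}, pp. 77--90, 2006.

\bibitem[WZ15]{WZ15}
X. Wang and K. Zhu, {\it Isometric embeddings via heat kernel}, J. Differential Geom. {\bf 99}, pp. 497--538, 2015.

\end{thebibliography}
\end{document}
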